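\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bias}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Dispersion of the Neural Tangent Kernel from a Forward Pass:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) of a ReLU network can remain random when depth
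and width grow at the same rate. The main theorem of \citet{sk} gives its
limiting dispersion in the ordered phase, in the chaotic phase and at the edge
of chaos (EOC). We compute these three limits, under the same hypotheses, by a
short and self-contained argument. Differentiating the network in a random
Gaussian direction reduces the problem to a recursion for a $2\times2$
covariance matrix, whose first two moments can be solved exactly at every depth
and width. The computation confirms the published limit in the ordered phase.
It also shows that the other two published formulas are false: they are
strictly too small for every positive depth-to-width ratio. We prove the
theorem with these two formulas corrected. Its qualitative conclusions are
unchanged.
\end{abstract}

\section{Introduction}

Under gradient flow, the output $f$ of a neural network with parameters $\w$
evolves according to the \emph{Neural Tangent Kernel} (NTK)
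$\Theta(x,\tilde x):=\langle\nabla_\w f(x),\nabla_\w f(\tilde x)\rangle$.
\citet{jacot} showed that the randomness of this kernel disappears as the width
$M$ grows at fixed depth $L$. How much of it survives when $L/M\to\lambda>0$ is
measured by the \emph{dispersion} $\E[\Theta^2(x,x)]/\E^2[\Theta(x,x)]$.

For ReLU networks at critical initialization, \citet{hn-ntk} estimated the
dispersion up to universal constants by counting paths. \citet[Theorem~3.1]{sk}
then stated exact limits in each of the three phases of initialization
introduced by \citet{poole}. Their result is still a point of comparison for
other architectures \citep{matveev}, and we know of no other derivation of the
exact limits and no earlier correction. Existing approaches to the fluctuations
of the NTK can be grouped by the direction in which they traverse the network.

\medskip\noindent\textbf{Backward propagation \;}
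The gradient in a given layer is the product of an activation vector and a
backpropagated error. \citet{sk} write the norms of both as products of
layerwise ratios. The two products involve the same weights, so their
dependence must be estimated, and an error of order $1/M$ per layer changes the
limit. The resulting proof has six lemmas. The longest treats this dependence
through integrals of the error function, and three others evaluate the weight,
bias and mixed parts of the second moment. \citet{littwin} use a duality
between forward and backward norms to obtain finite-size corrections for
residual architectures.

\medskip\noindent\textbf{Forward propagation \;}
\citet{ryh} follow the matrix-valued NTK of the hidden layers from input to
output and obtain its variance to first order in $1/M$; \citet{guillen}
organize such expansions by Feynman diagrams. For the preactivations alone no
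expansion is needed. They are conditionally Gaussian, and their covariance
across several inputs is a Markov chain in the layer index
\citep[see, e.g.,][]{lnr}. We apply this standard observation with the second
input replaced by a derivative in a random direction of parameter space. Random
directions are a classical device for estimating traces
\citep{girard,hutchinson}, and \citet{baydin} use them to estimate gradients
without backpropagation. Here they remove the backward pass from the proof.

\subsection{Contributions}
We consider the diagonal of the NTK of fully-connected ReLU networks at
initialization and obtain the following.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item A \textbf{short proof} of the limiting dispersion in all three phases
(Theorem~\ref{th:limit}). The only Gaussian integrals it needs are the second
and fourth moments of a bivariate normal vector. It uses no result from the
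papers above.
\item \textbf{Exact moments} for arbitrary depth and widths, with no error terms
(Theorem~\ref{th:moments}). Weights, biases and all phases are covered by one
computation.
\item A \textbf{correction}. Parts 1 and 2 of Theorem~3.1 of \citet{sk} cannot
be proved as printed, since they are false for every $\lambda>0$
(Corollary~\ref{cor:compare}). We locate the faulty step and check the
correction in two ways that do not use our method.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Fix a depth $L$, widths $n_0,\dots,n_{L-1}$ and $n_L=1$, and a nonzero input
$\x^0:=x\in\mathbb{R}^{n_0}$. With $\phi(y):=\max(y,0)$ acting coordinatewise,
the network is
\begin{equation}\label{eq:nn}
\h^\ell:=\W^\ell\x^{\ell-1}+\bias^\ell\quad(1\le\ell\le L),\qquad
\x^\ell:=\phi(\h^\ell)\quad(1\le\ell<L),\qquad f(x):=\h^L .
\end{equation}
Derivatives are computed by the chain rule with the usual convention
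$\phi'(y):=\one_{\{y>0\}}$. We abbreviate
$\Theta:=\Theta(x,x)=\|\nabla_\w f(x)\|^2$, where $\w$ lists all weights and
biases.

\subsection{Initialization and phases}
The weights are independent, and the biases are trainable but start at zero:
\begin{equation}\label{eq:init}
\W^\ell_{ij}\sim\mathcal N\bigl(0,\sigma_w^2/n_{\ell-1}\bigr),\qquad
\bias^\ell=0 .
\end{equation}
Put $a:=\sigma_w^2/2>0$. The initialization is \emph{ordered} if $a<1$,
\emph{chaotic} if $a>1$, and at the \emph{edge of chaos} (EOC) if $a=1$.

\subsection{Propagation of a random direction}
Let $\dot\w=(\dot\W^\ell,\dot\bias^\ell)_{\ell\le L}$ have i.i.d.\
$\mathcal N(0,1)$ entries, independent of $\w$. A dot over any other quantity
denotes its derivative in the direction $\dot\w$. Thus $\dot\x^0=0$ and
\begin{equation}\label{eq:tangent}
\dot\h^\ell=\W^\ell\dot\x^{\ell-1}+\dot\W^\ell\x^{\ell-1}+\dot\bias^\ell,
\qquad
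(\x^\ell_k,\dot\x^\ell_k)=\one_{\{\h^\ell_k>0\}}\,(\h^\ell_k,\dot\h^\ell_k).
\end{equation}
At the output, $\dot\h^L=\langle\nabla_\w f(x),\dot\w\rangle$. The NTK is
therefore a conditional variance:
\begin{equation}\label{eq:probe}
\text{given }\w,\qquad \dot\h^L\sim\mathcal N(0,\Theta).
\end{equation}

\section{Variability of the NTK}\label{sec:var}

We first state the limit and then the finite-size identity from which it
follows. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Infinite-depth-and-width limit}
For $\lambda>0$, define
\begin{equation}\label{eq:J}
\begin{gathered}
J_1:=e^{5\lambda}\Bigl(\frac13+\frac{2}{9\lambda}
      -\frac{1-e^{-6\lambda}}{27\lambda^2}\Bigr),\\[4pt]
J_2:=\frac{(30\lambda+4)e^{5\lambda}+50e^{-\lambda}-54}{225\lambda^2},\qquad
J_3:=\frac{2(e^{5\lambda}-1-5\lambda)}{25\lambda^2}.
\end{gathered}
\end{equation}
At $\lambda=0$ all three are set to $1$, which is their limiting value.

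\begin{theorem}[Limiting dispersion of the NTK]\label{th:limit}
Let the network \eqref{eq:nn}, initialized by \eqref{eq:init}, have hidden
widths $n_1=\dots=n_{L-1}=M$ and input dimension $n_0=\alpha_0M$. Keep $a$,
$\alpha_0$ and $\|x\|$ fixed and put $\alpha:=\alpha_0/\|x\|^2$. Let
$M,L\to\infty$ with $L/M\to\lambda\in[0,\infty)$.
\begin{enumerate}
\item In the \textbf{chaotic phase} $(a>1)$,
\[ \frac{\E[\Theta^2]}{\E^2[\Theta]}\to J_1 . \]
\item At the \textbf{EOC} $(a=1)$,
\[ \frac{\E[\Theta^2]}{\E^2[\Theta]}\to
   \frac{J_1+\alpha J_2+\alpha(1+\alpha)J_3}{(1+\alpha)^2}. \]
\item In the \textbf{ordered phase} $(a<1)$,
\[ \frac{\E[\Theta^2]}{\E^2[\Theta]}\to1 . \]
\end{enumerate}
\end{theorem}

The proofs of \citet{sk} assume $\|x\|=1$, in which case $\alpha=\alpha_0$.

\begin{remark}
The integrals \eqref{eq:int} below show that $J_1>J_2>J_3>1$ for $\lambda>0$.
The EOC limit is a convex combination of these numbers, so it lies strictly
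between the other two limits. As $\lambda\to\infty$, the chaotic limit is
asymptotic to $e^{5\lambda}/3$ and the EOC limit to
$e^{5\lambda}/(3(1+\alpha)^2)$.
\end{remark}

\subsection{Finite depth and width}
For $1\le i\le j\le L$, with empty products equal to $1$, let
\begin{equation}\label{eq:XYC}
\cX_{(i,j)}:=\prod_{k=i}^{j-1}\Bigl(1+\frac5{n_k}\Bigr),\qquad
\cY_{(i,j)}:=\prod_{k=i}^{j-1}\Bigl(1-\frac1{n_k}\Bigr),\qquad
\cC_{(i,j)}:=\frac{\cX_{(i,j)}+2\cY_{(i,j)}}3 ,
\end{equation}
and let
\begin{equation}\label{eq:uvp}
u_j:=a^{L-1}\|x\|^2\,\frac{n_{j-1}}{n_0},\qquad v_j:=a^{L-j},\qquad
p_j:=\prod_{k=1}^{j-1}(1-2^{-n_k}).
\end{equation}
The numbers $u_j$ and $v_j$ measure the contributions of the weights and of the
biases of layer $j$. The number $p_j$ is the probability that $\x^{j-1}\neq0$,
which is exponentially close to $1$ in the setting of Theorem~\ref{th:limit}.

\begin{theorem}[Exact moments of the NTK]\label{th:moments}
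For the network \eqref{eq:nn} initialized by \eqref{eq:init}, with any depth
and any widths,
\begin{align}
\E[\Theta]&=1-p_L+\sum_{j=1}^L(u_j+p_jv_j),\label{eq:m1}\\
\E[\Theta^2]&=1-p_L+\sum_{j=1}^L\cX_{(j,L)}\Bigl(K_{jj}+2\sum_{i<j}K_{ij}\Bigr),
\label{eq:m2}
\end{align}
where $K_{ij}:=(u_i\cX_{(1,i)}+v_i)\,\cC_{(i,j)}\,u_j+(u_i+p_iv_i)\,v_j$.
\end{theorem}

\begin{remark}\label{rem:split}
Write $\Theta=\Theta_W+\Theta_b$ for the parts due to weights and to biases.
When $x$ is multiplied by a positive number, $\Theta_W$ scales like $\|x\|^2$
and $\Theta_b$ is unchanged. Hence the terms of \eqref{eq:m2} of degree $2$,
$1$ and $0$ in $u$ are $\E[\Theta_W^2]$, $2\E[\Theta_W\Theta_b]$ and
$\E[\Theta_b^2]$, respectively.
\end{remark}

\subsection{Comparison with the published formulas}\label{sec:compare}
For $\|x\|=1$, the limits printed in Theorem~3.1 of \citet{sk} are those of
Theorem~\ref{th:limit} with $J_1$ and $J_2$ replaced by
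\begin{equation}\label{eq:Jstar}
J_1^*:=\frac{e^{5\lambda}}{2\lambda}\Bigl(1-\frac{1-e^{-4\lambda}}{4\lambda}\Bigr),
\qquad
J_2^*:=\frac{e^{5\lambda}-5e^{\lambda}+4}{10\lambda^2}.
\end{equation}
To see this at the EOC, multiply their expression by $(1+\alpha_0)^2$. The
coefficients of $1$, $\alpha_0$ and $\alpha_0^2$ are then $J_1^*$,
$(9e^{5\lambda}-25e^\lambda+16-20\lambda)/(50\lambda^2)=J_2^*+J_3$ and $J_3$.

\begin{corollary}[The published limits are too small]\label{cor:compare}
For every $\lambda>0$ we have $J_1>J_1^*$ and $J_2>J_2^*$.
\end{corollary}

The discrepancy comes from part 2 of Lemma~A.4 of \citet{sk}, which yields
$\prod_{k=i}^{j-1}(1+1/n_k+O(M^{-3/2}))$ in place of our $\cC_{(i,j)}$. This is
right for one layer, since $\cC_{(k,k+1)}=1+1/n_k$. For several layers, their
proof treats the directions of the activations and of the backpropagated errors
as constants and factors the expectation over layers. These directions depend
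on the other layers, and $\cC_{(i,j)}$ is in fact not multiplicative. Across
$\tau M$ layers of width $M$ it tends to
\begin{equation}\label{eq:C}
C(\tau):=\tfrac13e^{5\tau}+\tfrac23e^{-\tau},
\end{equation}
whereas the product tends to the corresponding geometric mean $e^\tau$. The two
functions agree to first order at $\tau=0$, so the error is small for moderate
$\lambda$ (Table~\ref{tab}). For large $\lambda$ it is unbounded:
$J_1/J_1^*\sim2\lambda/3$. Appendix~\ref{app:checks} contains two independent
checks.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\lambda$ & $0.1$ & $0.25$ & $0.5$ & $1$\\
\midrule
Theorem~\ref{th:limit} $(J_1)$ & $1.46$ & $2.66$ & $7.76$ & $77.0$\\
Published formula $(J_1^*)$ & $1.45$ & $2.57$ & $6.92$ & $56.0$\\
\bottomrule
\end{tabular}
\caption{Limiting dispersion in the chaotic phase, evaluated from \eqref{eq:J}
and \eqref{eq:Jstar}.}\label{tab}
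\end{table}

\subsection{Proof ideas}
In \eqref{eq:nn} and \eqref{eq:tangent}, each matrix $\W^\ell$ acts only on
vectors that are independent of it. Given the earlier layers, the pairs
$(\h^\ell_k,\dot\h^\ell_k)$ are therefore i.i.d.\ Gaussian, with some covariance
$\bigl(\begin{smallmatrix}q&r\\r&t\end{smallmatrix}\bigr)$. By
\eqref{eq:probe}, the moments of the NTK can be read from the entry $t$ in the
last layer. After rescaling, each layer replaces the covariance by an empirical
covariance over the active neurons and then adds an affine function of $q$ to
$t$. In expectation, the first operation multiplies
\[
q^2,\quad t^2,\quad qt+2r^2\quad\text{by }1+5/n,
\qquad\text{and}\qquad qt-r^2\quad\text{by }1-1/n .
\]
The second moments thus satisfy a triangular system of scalar recursions. Its
solution is Theorem~\ref{th:moments}, and Theorem~\ref{th:limit} follows by
passing to the limit in the sums.

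The factor $1+5/n$ and the sign symmetry behind it are familiar from the
propagation of a single vector \citep{hn-products,sk}. Related second-moment
recursions for Gaussian matrix products without ReLU appear in \citet{lw}.

\section{Conclusions and future work}
The first two moments of the diagonal NTK follow exactly from one computation
with a $2\times2$ matrix. They confirm the three-phase picture of \citet{sk} and
change the formulas in two of the phases. We have not reexamined that paper's
results on non-diagonal entries or on training. The same $2\times2$ recursion
determines the whole law of $\Theta$ (Remark~\ref{rem:law}), so its scaling
limit is a natural route to the limiting distribution. Non-diagonal entries
appear harder, because two inputs activate different neurons and sign symmetry
no longer closes the moment equations.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Moments of the NTK}

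\begin{lemma}[One ReLU layer]\label{lem:layer}
Let $z_k=(g_k,y_k)^T$, $1\le k\le n$, be i.i.d.\ centered Gaussian vectors with
covariance $\Sigma=\bigl(\begin{smallmatrix}q&r\\r&t\end{smallmatrix}\bigr)$,
where $q>0$, and let
\[
\hat\Sigma=\begin{pmatrix}\hat q&\hat r\\\hat r&\hat t\end{pmatrix}
:=\frac2n\sum_{k=1}^n\one_{\{g_k>0\}}\,z_kz_k^T .
\]
Then $\E[\hat\Sigma]=\Sigma$, and
\[
\E\bigl[(\hat q^2,\ \hat t^2,\ \hat q\hat t+2\hat r^2)\bigr]
=\Bigl(1+\frac5n\Bigr)(q^2,\ t^2,\ qt+2r^2),\qquad
\E[\hat q\hat t-\hat r^2]=\Bigl(1-\frac1n\Bigr)(qt-r^2).
\]
\end{lemma}

\begin{proof}
Since $z_k$ and $-z_k$ have the same law and $g_k\ne0$ almost surely, the factor
$\one_{\{g_k>0\}}$ halves the expectation of every even polynomial in $z_k$.
This gives $\E[\hat\Sigma]=\Sigma$. A product of two entries of $\hat\Sigma$ is
a double sum with $n(n-1)$ terms that have independent factors and $n$ diagonal
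terms. Using $\E[g_k^4]=3q^2$, $\E[y_k^4]=3t^2$ and $\E[g_k^2y_k^2]=qt+2r^2$, we
get
\begin{align*}
\E[\hat q^2]&=\bigl(1-\tfrac1n\bigr)q^2+\tfrac6nq^2, &
\E[\hat q\hat t]&=\bigl(1-\tfrac1n\bigr)qt+\tfrac2n(qt+2r^2),\\
\E[\hat t^2]&=\bigl(1-\tfrac1n\bigr)t^2+\tfrac6nt^2, &
\E[\hat r^2]&=\bigl(1-\tfrac1n\bigr)r^2+\tfrac2n(qt+2r^2).
\end{align*}
The claims are linear combinations of these four identities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moments}]
\textbf{Part 1. The covariance recursion.}
Let $\cF_\ell$ be generated by the entries of $\w$ and $\dot\w$ in layers
$1,\dots,\ell-1$. By \eqref{eq:nn}--\eqref{eq:tangent}, given $\cF_\ell$ the
pairs $(\h^\ell_k,\dot\h^\ell_k)$, $k\le n_\ell$, are i.i.d.\ centered Gaussian
with covariance
\begin{equation}\label{eq:cov}
\frac{2a}{n_{\ell-1}}
\begin{pmatrix}
\|\x^{\ell-1}\|^2&\langle\x^{\ell-1},\dot\x^{\ell-1}\rangle\\
\langle\x^{\ell-1},\dot\x^{\ell-1}\rangle&\|\dot\x^{\ell-1}\|^2
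\end{pmatrix}
+\begin{pmatrix}0&0\\0&\|\x^{\ell-1}\|^2+1\end{pmatrix}.
\end{equation}
Put $I_\ell:=\one_{\{\x^{\ell-1}\ne0\}}$. If $I_\ell=1$, the signs of the
$\h^\ell_k$ are conditionally independent fair coins, and if $I_\ell=0$, then
$\x^\ell=0$. Hence $\E[I_\ell]=p_\ell$.

To remove the factor $a$, let $c_\ell:=2a^\ell\|x\|^2/n_0$ and
$z^\ell_k:=(c_\ell^{-1/2}\h^\ell_k,\ v_\ell^{1/2}\dot\h^\ell_k)^T$. Define
\[
\Sigma_\ell=\begin{pmatrix}q_\ell&r_\ell\\r_\ell&t_\ell\end{pmatrix}
:=I_\ell\operatorname{Cov}(z^\ell_1\mid\cF_\ell),\qquad
\hat\Sigma_\ell:=\frac2{n_\ell}\sum_{k=1}^{n_\ell}
\one_{\{\h^\ell_k>0\}}\,z^\ell_k(z^\ell_k)^T,\qquad
\hat\Sigma_0:=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
Both scale factors are multiplied by $a^{-1/2}$ from one layer to the next, so
the rescaling turns the first term of \eqref{eq:cov} into
$\hat\Sigma_{\ell-1}$. The upper left entry of \eqref{eq:cov} gives
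$u_\ell q_\ell=v_\ell\|\x^{\ell-1}\|^2$. Therefore
\begin{equation}\label{eq:chain}
q_\ell=\hat q_{\ell-1},\qquad r_\ell=\hat r_{\ell-1},\qquad
t_\ell=\hat t_{\ell-1}+s_\ell,\qquad\text{where }
s_\ell:=u_\ell q_\ell+v_\ell I_\ell .
\end{equation}
This includes the case $I_\ell=0$, in which
$\hat\Sigma_{\ell-1}=\Sigma_\ell=\hat\Sigma_\ell=0$. Conditionally on
$\cF_\ell$, the pair $(\Sigma_\ell,\hat\Sigma_\ell)$ satisfies the conclusions
of Lemma~\ref{lem:layer} with $n=n_\ell$: by the lemma if $I_\ell=1$, and
trivially otherwise.

The variable $I_L\dot\h^L$ is $\mathcal N(0,t_L)$ given $\cF_L$, because
$v_L=1$. By \eqref{eq:probe}, it is also $\mathcal N(0,I_L\Theta)$ given $\w$.
Computing its second and fourth moments in both ways gives
$\E[I_L\Theta^m]=\E[t_L^m]$ for $m=1,2$. If $I_L=0$, then
$\dot\h^L=\dot\bias^L$ and $\Theta=1$. Thus
\begin{equation}\label{eq:reduce}
\E[\Theta^m]=1-p_L+\E[t_L^m],\qquad m=1,2 .
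\end{equation}

\textbf{Part 2. Solving for the moments.}
Lemma~\ref{lem:layer} and \eqref{eq:chain} give $\E[q_i]=1$ and
$\E[q_i^2]=\cX_{(1,i)}$. Since $I_iq_i=q_i$, they also give
\[
\E[s_i]=u_i+p_iv_i,\qquad \E[q_is_i]=u_i\cX_{(1,i)}+v_i,\qquad
\E[t_j]=\sum_{i\le j}\E[s_i].
\]
With \eqref{eq:reduce}, this proves \eqref{eq:m1}.

Both $qt+2r^2$ and $qt-r^2$ vanish at $\hat\Sigma_0$ and increase by $q_is_i$
from $\hat\Sigma_{i-1}$ to $\Sigma_i$. From $\Sigma_i$ to $\hat\Sigma_i$, their
expectations are multiplied by $1+5/n_i$ and $1-1/n_i$, respectively. Hence
\[
\E[q_jt_j+2r_j^2]=\sum_{i\le j}\cX_{(i,j)}\E[q_is_i],\qquad
\E[q_jt_j-r_j^2]=\sum_{i\le j}\cY_{(i,j)}\E[q_is_i].
\]
Eliminating $r_j^2$ yields $\E[q_jt_j]=\sum_{i\le j}\cC_{(i,j)}\E[q_is_i]$. As
$I_jt_j=t_j$ and $I_js_j=s_j$, it follows that
\[
\E[s_jt_j]=u_j\E[q_jt_j]+v_j\E[t_j]=\sum_{i\le j}K_{ij},\qquad
\E[s_j^2]=u_j\E[q_js_j]+v_j\E[s_j]=K_{jj}.
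\]
Finally, $t_j^2=\hat t_{j-1}^2+2s_jt_j-s_j^2$ by \eqref{eq:chain}. So, with
$t_0:=0$,
\[
\E[t_j^2]=\Bigl(1+\frac5{n_{j-1}}\Bigr)\E[t_{j-1}^2]+K_{jj}+2\sum_{i<j}K_{ij}.
\]
Iterating up to $j=L$ and applying \eqref{eq:reduce} proves \eqref{eq:m2}.
\end{proof}

\begin{remark}\label{rem:law}
Computing the characteristic function of $I_L\dot\h^L$ in the same two ways
shows that $I_L\Theta$ and $t_L$ have the same Laplace transform, and hence the
same law.
\end{remark}

\subsection{Dispersion in the limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
Here $u_j=a^{L-1}/\alpha$ for $j\ge2$, and $u_1=\alpha_0u_2$. With $C$ as in
\eqref{eq:C}, we have uniformly in $1\le i\le j\le L$ that
\[
1-p_j\le L2^{-M}\to0,\qquad \cX_{(i,j)}=e^{5\lambda(j-i)/L}+o(1),\qquad
\cC_{(i,j)}=C\bigl(\lambda(j-i)/L\bigr)+o(1).
\]
Let $U:=\sum_ju_j\sim La^{L-1}/\alpha$ and $V:=\sum_jv_j\ge1$. Then
$\E[\Theta]\sim U+V$. Split the sum in \eqref{eq:m2} as
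$S_{uu}+S_{vu}+S_{uv}+S_{vv}$, according to whether a term contains $u_iu_j$,
$v_iu_j$, $u_iv_j$ or $v_iv_j$. The coefficients of these products are uniformly
bounded, so the four parts are $O(U^2)$, $O(UV)$, $O(UV)$ and $O(V^2)$.

We will use the following integrals over the triangle $0\le\xi\le\eta\le1$:
\begin{equation}\label{eq:int}
\begin{aligned}
2\iint e^{5\lambda\xi}\,C(\lambda(\eta-\xi))\,e^{5\lambda(1-\eta)}
&=\frac23e^{5\lambda}\int_0^1(1-\tau)(1+2e^{-6\lambda\tau})\,d\tau=J_1,\\
2\iint C(\lambda(\eta-\xi))\,e^{5\lambda(1-\eta)}
&=\frac{2e^{5\lambda}}{15\lambda}\int_0^1
 (1+9e^{-5\lambda\eta}-10e^{-6\lambda\eta})\,d\eta=J_2,\\
2\iint e^{5\lambda(1-\eta)}
&=2\int_0^1\eta\,e^{5\lambda(1-\eta)}\,d\eta=J_3 .
\end{aligned}
\end{equation}
For $\lambda=0$, each left-hand side equals $1$.

\textbf{Case 1: Chaotic phase.}
Since $V/U=O(1/L)$, only $S_{uu}$ contributes. The coefficient of $u_iu_j$ for
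$i<j$ is $2\cX_{(1,i)}\cC_{(i,j)}\cX_{(j,L)}$, and the terms with $i=1$ or $i=j$
add up to $O(U^2/L)$. So $S_{uu}/U^2$ is, up to $o(1)$, a Riemann sum for the
first integral, with $\xi=i/L$ and $\eta=j/L$. It tends to $J_1$.

\textbf{Case 2: EOC.}
Now $v_j=1$ and $V/U\to\alpha$, and all four parts are Riemann sums in the same
way:
\[
\frac{S_{uu}}{U^2}\to J_1,\qquad\frac{S_{vu}}{UV}\to J_2,\qquad
\frac{S_{uv}}{UV}\to J_3,\qquad\frac{S_{vv}}{V^2}\to J_3 .
\]
Adding the four parts and dividing by $(U+V)^2$ gives the claim.

\textbf{Case 3: Ordered phase.}
Here $U\to0$ and $V\to1/(1-a)$, so only $S_{vv}$ contributes. Counting layers
from the output,
\[
S_{vv}=\sum_{k,m=0}^{L-1}a^{k+m}\,(1+5/M)^{\min(k,m)}\,p_{L-\max(k,m)} .
\]
The coefficients of $a^{k+m}$ are uniformly bounded and tend to $1$ for fixed
$k,m$. By dominated convergence, $S_{vv}\to1/(1-a)^2$, and the dispersion tends
to $1$.
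\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
If $C(\tau)$ is replaced by $e^\tau$, the first two double integrals in
\eqref{eq:int} become
\[
2e^{5\lambda}\int_0^1(1-\tau)e^{-4\lambda\tau}\,d\tau=J_1^*,\qquad
\frac{2e^{5\lambda}}\lambda\int_0^1(e^{-4\lambda\eta}-e^{-5\lambda\eta})\,d\eta
=J_2^* .
\]
By strict convexity of the exponential,
$C(\tau)>e^{5\tau/3-2\tau/3}=e^\tau$ for all $\tau>0$.
\end{proof}

\section{Additional observations}\label{app:checks}
The following checks are not needed for the proofs, and neither uses the
covariance recursion.

\subsection{Networks of width one}
Take all $n_\ell=1$, $x=1$ and $a=1$, so that the weights are scalars with
second moment $2$ and fourth moment $12$. Then
\[
\theta_i:=\Bigl(\frac{\partial f}{\partial\W^i}\Bigr)^2
=\one_{\{\W^1,\dots,\W^{L-1}>0\}}\prod_{k\ne i}(\W^k)^2 .
\]
Hence $\E[\theta_i^2]=6^{L-1}$, and
$\E[\theta_i\theta_j]=2^{-(L-1)}\cdot4\cdot12^{L-2}=6^{L-1}/3$ for $i<j$. These
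are the values of $\cX_{(1,i)}\cC_{(i,j)}\cX_{(j,L)}$, in agreement with
Theorem~\ref{th:moments} and Remark~\ref{rem:split}. The ratio
$\E[\theta_i\theta_j]/\E[\theta_i^2]$ equals $1/3$ however far apart the layers
are. The same $1/3$ is the leading coefficient of $J_1$ and is absent from
$J_1^*$.

\subsection{The bounds of Hanin and Nica}
Take $n_0=\dots=n_{L-1}=M$. By homogeneity of ReLU, $\Theta_W$ is then a
deterministic multiple of the weight part of the kernel studied by
\citet{hn-ntk}, for every $a$. Their Proposition~3 states that
$\E[\Theta_W^2]/\E^2[\Theta_W]$ lies between two universal positive constants
times $e^{5L/M}(1+O(L/M^2))$. In the chaotic phase the biases are negligible, so
the limiting dispersion divided by $e^{5\lambda}$ must stay bounded away from
zero. By \eqref{eq:int}, our limit satisfies $\frac13\le e^{-5\lambda}J_1\le1$.
The published one satisfies $e^{-5\lambda}J_1^*\le1/(2\lambda)$, which
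contradicts their lower bound for large $\lambda$.

\end{document}
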